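\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wn}[1]{\Vert #1\Vert_{\mathrm W}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Superpolynomial complexity of restricted Boltzmann machine representations of the critical Ising chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The critical transverse-field Ising chain is the standard test for restricted Boltzmann machine (RBM) quantum states. It is also a principal example behind the conjecture of Pan and Clark that ground states, including critical ones, are long-range-fast-decay (LRFD) RBM states of polynomial complexity. We prove two superpolynomial lower bounds for this ground state. They allow complex parameters and full connectivity, use no complexity-theoretic assumption, and measure size by the number and magnitude of the parameters. In the eigenbasis of the transverse field, the relative entropy per site between the ground state and an RBM decays more slowly than every inverse power of the size. On $L$ spins, every RBM of polynomial size thus has the nearly extensive error $L^{1-o(1)}$, although matrix product states of polynomial size have vanishing error. In the eigenbasis of the Ising coupling, no RBM of polynomial size represents the state exactly, even with infinitely many weak hidden nodes. The conjecture therefore fails for this chain in both bases, as long as the quantities that the LRFD conditions leave free are polynomially bounded.
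\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Neural-network quantum states describe a many-body wave function through a network that returns its amplitudes in a product basis~\cite{Carleo}. The restricted Boltzmann machine (RBM) is the best studied of these networks. It can carry volume-law entanglement~\cite{Deng} and reproduces Jastrow states exactly~\cite{Glasser,He}. On the one-dimensional (1D) transverse-field Ising model (TFIM) it performs well numerically, even at the critical point~\cite{Carleo,Sehayek}.

Pan and Clark~\cite{PC} proposed an explanation. They introduced long-range-fast-decay (LRFD) RBMs, which have infinitely many hidden nodes of decreasing strength, and bounded the error made by truncating them. From the weights learned for the critical Ising and XXZ chains, they conjectured that many ground states are exactly LRFD RBMs or variants of them. They also conjectured that these states can be approximated at a cost polynomial in the system size and the inverse error.

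Existing lower bounds do not decide this. The bound of Gao and Duan~\cite{Gao} concerns a two-dimensional state and is conditional on assumptions in complexity theory. The unconditional bounds of Martens \emph{et al.}~\cite{Martens} and of Reinhart and De les Coves~\cite{Reinhart} concern inner-product functions and, like ours, restrict the magnitude of the weights. Recent criteria based on Walsh spectra give obstructions for networks in a restricted regime of activations~\cite{Wang} and for RBMs of bounded connectivity~\cite{Paul}. In the other direction, exponentially decaying conditional correlations yield efficient networks~\cite{Yang}. Numerical work shows that the basis matters for the TFIM~\cite{Cortes,Paul}. We know of no earlier superpolynomial lower bound for fully connected RBMs on a standard spin chain.

Here we prove such bounds for the critical TFIM. The steps are the following.
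\begin{enumerate}
\item In Sec.~\ref{sec:size}, we define one size for finite and infinite RBMs and show that it controls a Fourier norm of the log-probability.
\item In Sec.~\ref{sec:x}, we show that polynomial size forces a nearly extensive relative entropy in the transverse basis (Theorem~\ref{thm:x}).
\item In Sec.~\ref{sec:z}, we exclude exact representations of polynomial size in the longitudinal basis, which is the one used in Ref.~\cite{PC} (Theorem~\ref{thm:z}).
\item In Sec.~\ref{sec:manifold}, we draw the consequences for state manifolds and say what remains open.
\end{enumerate}

\section{The size of a restricted Boltzmann machine}\label{sec:size}

An RBM on $x\in\{\pm1\}^L$ is a nonzero function
\begin{equation}
\Phi(x)=e^{\sum_j a_jx_j}\prod_k\cosh\theta_k(x),\qquad \theta_k(x)=b_k+\sum_jW_{j,k}x_j ,
\end{equation}
with complex parameters and finitely or countably many hidden nodes $k$. Its Born distribution is $q=|\Phi|^2/\Vert\Phi\Vert_2^2$. Writing $\Vert\theta_k\Vert=|b_k|+\sum_j|W_{j,k}|$, we define its \emph{size} as
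\begin{equation}\label{eq:size}
\Omega=L+\sum_j|a_j|+\sum_k\min\{\Vert\theta_k\Vert,\Vert\theta_k\Vert^2\}+\max\{0,-\ln\Vert\Phi\Vert_2\}.
\end{equation}
The last term vanishes for real parameters. For complex parameters it limits how closely the factors may be tuned to zero.

\subsection{Families of polynomial size}\label{sec:families}

A real RBM with polynomially many nodes and polynomially bounded parameters has polynomial size. So does a complex one if, in addition, its parameters have polynomially many binary digits. Indeed $|\cosh(u+iv)|\ge|\cos v|$, and $\pi$ has finite irrationality measure~\cite{Mahler}.

In an LRFD RBM~\cite{PC}, the hidden nodes are grouped into levels of $L$ nodes. Beyond a fixed number of levels, the parameters in level $\tilde k$ are bounded by a square-summable sequence in $\tilde k$ that does not depend on $L$. These levels contribute $\mathcal O(L^3)$ to $\Omega$. The LRFD conditions say nothing about the first levels, the visible biases or the norm. We call a family \emph{regular} if these three also contribute polynomially to Eq.~\eqref{eq:size}. Every regular LRFD family thus has polynomial size.

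The variants suggested in Ref.~\cite{PC} let the decay functions depend on $L$. Their truncation bound is a function of a quantity, written $LQ(L)P(N_h/L)$ there, which dominates $\sum_{k>N_h}\Vert\theta_k\Vert^2$ up to a constant. Suppose this bound is small for some polynomial $N_h$, and the retained nodes, the visible biases and the norm contribute polynomially. Then the whole infinite network again has polynomial size.

\subsection{A Fourier bound on the log-probability}

For a function $F$ on $\{\pm1\}^L$, let $\Wn F$ be the infimum of the total variations of complex measures $m$ on $\mathbb R^L$ with
\begin{equation}
F(x)=\int e^{i\vartheta\cdot x}\,dm(\vartheta).
\end{equation}
This Wiener norm is submultiplicative and invariant under conjugation, and $\Wn{x_j}\le1$. Norms of this kind entered network approximation with Barron~\cite{Barron}. We allow all real frequencies, and not only Walsh characters, in order to cover dense networks.

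\begin{lemma}[\emph{Fourier bound}]\label{lem:norm}
For every RBM of size $\Omega$ there is a real function $F$ such that
\begin{equation}
q\le e^F\le q+e^{-6\Omega},\qquad \Wn F\le C\Omega^3 ,
\end{equation}
where $C$ is an absolute constant.
\end{lemma}

The proof is in Appendix~\ref{app:norm}. The additive term removes the logarithmic singularities of complex hidden nodes.

\section{Application to the critical Ising ground state}\label{sec:ground}

Let $|\Psi_0\rangle$ be the normalized ground state of the periodic chain
\begin{equation}\label{eq:H}
\hat H=-\sum_{j=1}^L\hat\sigma^z_j\hat\sigma^z_{j+1}-\sum_{j=1}^L\hat\sigma^x_j .
\end{equation}
We write $\psi(\sigma)>0$ for its amplitudes in the longitudinal ($\hat\sigma^z$) basis and $p(x)$ for its Born distribution in the transverse ($\hat\sigma^x$) basis. The amplitudes are nonnegative in both bases, so neither lower bound comes from a sign structure.

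\subsection{Approximation in the transverse basis}\label{sec:x}

We measure the error by the relative entropy $D(p\Vert q)=\sum_xp(x)\ln[p(x)/q(x)]$. This is the quantity minimized when an RBM is fitted to measurement data.

\begin{theorem}[\emph{no power law in the size}]\label{thm:x}
For every $\gamma>0$ there is $c_\gamma>0$ such that, for all $L$ and every RBM of size $\Omega$,
\begin{equation}\label{eq:main}
D(p\Vert q)\ge c_\gamma L\,\Omega^{-\gamma}-2 .
\end{equation}
In particular, polynomial size implies $D(p\Vert q)\ge L^{1-o(1)}$, and bounded relative entropy requires superpolynomial size.
\end{theorem}

The theorem rests on a property of $p$ alone. Its Shannon entropy $H(p)$ can be raised by a large amount while its characteristic function hardly changes.

\begin{proposition}[\emph{entropy invisible to Fourier modes}]\label{prop:pseudo}
For every $A>0$ there are $c>0$ and an integer $r_0\ge1$ with the following property. For every positive multiple $r$ of $r_0$ with $r\le cL$, there is a distribution $\nu$ on $\{\pm1\}^L$ such that
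\begin{equation}
H(\nu)\ge H(p)+\frac{cL}{r},\qquad
\sup_{\vartheta\in\mathbb R^L}\big|\E_\nu e^{i\vartheta\cdot x}-\E_pe^{i\vartheta\cdot x}\big|\le Lr^{-A}.
\end{equation}
\end{proposition}

This is a form of pseudoentropy~\cite{HILL}. The following deduction adapts a link between pseudoentropy and relative entropy that is known in cryptography~\cite{VZ}.

\begin{proof}[Proof of Theorem~\ref{thm:x}]
Take $F$ from Lemma~\ref{lem:norm}. Since $\sum_xe^{F(x)}\le2$, the Gibbs inequality gives $-\E_\nu F\ge H(\nu)-\ln2$. Hence
\begin{equation}
D(p\Vert q)\ge-H(p)-\E_pF\ge H(\nu)-H(p)-\ln2-\Wn F\,Lr^{-A}\ge\frac{cL}r-\ln2-C\Omega^4r^{-A}.
\end{equation}
Choose $A=4/\gamma$ and the least multiple $r$ of $r_0$ with $r^A\ge C\Omega^4$. Then $r=\mathcal O(\Omega^\gamma)$, and Eq.~\eqref{eq:main} follows. If this $r$ exceeds $cL$, then $L\Omega^{-\gamma}$ is bounded and Eq.~\eqref{eq:main} is trivial for small $c_\gamma$.
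\end{proof}

Proposition~\ref{prop:pseudo} is proved in Appendix~\ref{app:pseudo}. The idea is as follows. By duality, $x_j=\sigma_j\sigma_{j+1}$ for a row of spins in the critical planar Ising model. We flip $k$ random clusters of diameter of order $r$. The $k$-fold difference of $\ln p$ under these flips stays of order one as $r$ grows, because $\ln p$ has interactions of arbitrarily high order on every length scale. The same difference of a Fourier mode is on average at most $r^{-ck}$. A small bias on the joint parity of the cluster signs therefore changes the entropy and almost nothing that an RBM can detect.

Theorem~\ref{thm:x} also bounds the error $\varepsilon=\Vert\Psi_0-\Phi/\Vert\Phi\Vert_2\Vert_2^2$ used in Ref.~\cite{PC}. If $q\ge e^{-R}$ on the support of $p$, the standard comparison with the Hellinger distance~\cite{BM} gives
\begin{equation}\label{eq:hell}
D(p\Vert q)\le(2+R)\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2\le(2+R)\,\varepsilon .
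\end{equation}
For each fixed $B>0$, RBMs with $q\ge e^{-L^B}$ on that support thus need superpolynomial size to reach $\varepsilon\le L^{-B}$. The ground state itself has $p\ge e^{-5L}$ there (Appendix~\ref{app:facts}).

\subsection{Exact representation in the longitudinal basis}\label{sec:z}

\begin{theorem}[\emph{no exact LRFD representation}]\label{thm:z}
For every $A>0$ and all sufficiently large $L$, no RBM of size at most $L^A$ has Born distribution $\psi(\sigma)^2$. In particular, the ground states of Eq.~\eqref{eq:H} do not form a regular LRFD family, whatever its decay functions.
\end{theorem}

The proof, in Appendix~\ref{app:z}, works near the alternating configuration, which acts on the planar model as a free boundary. Exchanging two neighboring spins creates a dipole of boundary fields. Two adjacent opposite dipoles combine nonlinearly into a net field, although they leave the magnetization unchanged. Net fields interact at long range to arbitrarily high order, while a random background of single dipoles damps every Fourier mode that could detect them.

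\section{Consequences for state manifolds}\label{sec:manifold}

Reference~\cite{PC} asks how the set $S_5$ of 1D ground states meets the set $S_2$ of LRFD states and the set $S_3$ of states with polynomial RBM complexity. Count size by Eq.~\eqref{eq:size} and take $S_2$ to consist of regular families. Then the critical Ising ground state lies outside $S_2$ in both bases. In the transverse basis, with the error measured by relative entropy, it also lies outside $S_3$.

This separates RBMs from matrix product states (MPSs) at a critical point. Real MPSs of polynomial bond dimension approximate this state with inverse-polynomial error $\varepsilon$~\cite{VC}. Adding $i\sqrt\varepsilon$ times the uniform product state raises the bond dimension by one. Equation~\eqref{eq:hell} then gives $D=\mathcal O(\varepsilon[L+\ln(1/\varepsilon)])$, which can be made to vanish. Nor does the central charge order the cost of exact RBM representations. The XX ground state, with central charge $1$, is a Jastrow state and needs $\mathcal O(L^2)$ hidden nodes~\cite{Glasser,He}. The Ising chain has central charge $1/2$.

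The proofs use the architecture only through Lemma~\ref{lem:norm}. By Eq.~\eqref{eq:CB}, both theorems also hold when $\ln q$ is, up to normalization, a real one-hidden-layer network with a Lipschitz activation. The size is then $L$ plus the width plus the sum of the absolute values of the parameters.

Three questions remain open. Theorem~\ref{thm:z} does not exclude polynomial \emph{approximation} in the longitudinal basis. Equation~\eqref{eq:hell} does not exclude a fixed fidelity at polynomial size. Finally, we do not bound the number of nodes when the other terms in Eq.~\eqref{eq:size} are superpolynomial.

\section{Summary}

The critical Ising ground state is exactly solvable, has nonnegative amplitudes and has efficient MPS approximations. We have shown that in the transverse basis every RBM of polynomial size misses it by a nearly extensive relative entropy. We have also shown that it is not a regular LRFD state in either natural basis. In both proofs the obstruction is the presence of long-range interactions of unbounded order in the logarithm of the wave function.

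\appendix

\section{Proof of the Fourier bound}\label{app:norm}

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. The Carlson--Beurling inequality bounds the $L^1$ norm of the Fourier transform of a function $h$ on $\mathbb R$ by $C(\Vert h\Vert_2\Vert h'\Vert_2)^{1/2}$. So for every real affine function $u(x)$,
\begin{equation}\label{eq:CB}
\Wn{h(u)}\le C(\Vert h\Vert_2\Vert h'\Vert_2)^{1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Call a node weak if $\Vert\theta_k\Vert\le1$ and strong otherwise. For a weak node, the Taylor series gives $\Wn{\ln\cosh\theta_k}\le-\ln\cos\Vert\theta_k\Vert\le\Vert\theta_k\Vert^2$. The weak nodes, the visible biases and the normalization therefore contribute $\mathcal O(\Omega)$ to the norm of $\ln q$.

There are at most $\Omega$ strong nodes. Put $\epsilon=e^{-20\Omega}$. Obtain $\tilde q$ from $q$ by replacing each strong factor $|\cosh\theta_k|^2$ by $y_k=|\cosh\theta_k|^2+\epsilon$, without renormalizing. Then
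\begin{equation}
0\le\tilde q-q\le e^{2\Omega}[(1+\epsilon)^\Omega-1]\le\epsilon',\qquad \epsilon'=3\Omega e^{2\Omega}\epsilon .
\end{equation}
In the formula $\ln y_k=\int_0^\infty(e^{-t}-e^{-ty_k})\,dt/t$, drop the range $t<\epsilon$. This changes $\ln\tilde q$ by at most $\epsilon'$ in total. Let $F$ be the resulting function plus $\epsilon'$. Then $q\le e^F\le\tilde qe^{2\epsilon'}\le q+e^{-6\Omega}$.

For $\theta_k=u+iv$ we have $|\cosh\theta_k|^2=\sinh^2u+\cos^2v$. By submultiplicativity, $e^{-t\cos^2v}=e^{-t/2}e^{-(t/2)\cos2v}$ has norm at most $1$. For $h(u)=e^{-t\sinh^2u}$ we have $\Vert h'\Vert_2^2\le\Vert h'\Vert_1\Vert h'\Vert_\infty\le C(1+\sqrt t)$. Also $\Vert h\Vert_2^2\le Ct^{-1/2}$ for $t\ge1$, and $\Vert h\Vert_2^2\le C\ln(2/t)$ for $t\le1$. Equation~\eqref{eq:CB} gives $\Wn{h(u)}\le C\Omega$ for all $t\ge\epsilon$. Each strong node thus contributes at most $\int_\epsilon^\infty(e^{-t}+C\Omega e^{-t\epsilon})\,dt/t\le C\Omega^2$.
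\end{proof}

\section{Properties of the critical Ising model}\label{app:facts}

\subsection{Exact formulas}

We use two formulas from the free-fermion solution~\cite{LSM,Pfeuty,Montes}. Let $|j_1,\dots,j_n\rangle$ be the transverse basis state with $x_j=-1$ exactly at $j_1<\dots<j_n$. Its amplitude vanishes for odd $n$. For even $n$,
\begin{equation}\label{eq:pf}
\frac{\langle j_1,\dots,j_n|\Psi_0\rangle}{\langle\emptyset|\Psi_0\rangle}=\Pf\big(g(j_b-j_a)\big)_{a<b},\qquad
g(m)=\frac1L\sum_\kappa\tan\frac{\pi-\kappa}4\,\sin\kappa m ,
\end{equation}
where $\kappa$ runs over the odd multiples of $\pi/L$ in $(0,2\pi)$. For $1\le m\le L/2$,
\begin{equation}\label{eq:cov}
\Cov_p(x_j,x_{j+m})=\Big[L^2\sin\frac{\pi(m-1/2)}L\sin\frac{\pi(m+1/2)}L\Big]^{-1}\le\frac C{m^2}.
\end{equation}

In the same range of $m$,
\begin{equation}\label{eq:g}
g(L-m)=g(m)=\frac1{L\sin(\pi m/L)}+\mathcal O(m^{-3}).
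\end{equation}
To see this, replace the tangent by $1-\kappa/\pi$, which gives the first term exactly. The difference of the two functions has a periodic extension that is $C^1$ and piecewise smooth. Its Fourier coefficients decay as the inverse cube, and the sum over $\kappa$ picks out those at $\pm m+L\mathbb Z$.

Under $x_j=\sigma_j\sigma_{j+1}$, flipping $\sigma_j$ flips $x_{j-1}$ and $x_j$. So the transverse amplitude, as a function of $\sigma$, solves the same eigenvalue equation as $\psi$. By positivity it equals $\sqrt2\,\psi(\sigma)$. This is Kramers--Wannier duality. It shows that Eq.~\eqref{eq:pf} also gives $\psi(\sigma)/\psi(+)$, with $j_1,\dots,j_n$ the domain walls of $\sigma$. We set
\begin{equation}
f(\sigma)=\ln\psi(\sigma)^2=\ln p(x(\sigma))-\ln2 .
\end{equation}

\subsection{The planar model}

Let $\sinh2\beta=1$ and $T(\sigma,\eta)=\exp[\beta\sum_j\eta_j(\sigma_j+\sigma_{j+1})]$. This diagonal transfer matrix commutes with $\hat H$~\cite{SM}. Indeed, both $(\hat HT)(\sigma,\eta)$ and $(T\hat H)(\sigma,\eta)$ equal
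\begin{equation}
-T(\sigma,\eta)\sum_j\big[2+\sigma_j\sigma_{j+1}+\eta_j\eta_{j+1}-\sqrt2\,\eta_j(\sigma_j+\sigma_{j+1})\big].
\end{equation}
Hence $\psi$ is the Perron vector of $T$ and of its transpose. In particular $\psi(\sigma)/\psi(\sigma')\le e^{4\beta L}$, so $\psi^2\ge2^{-L}e^{-8\beta L}\ge e^{-5L}$.

Consider the cylinder with vertices $(u,t)\in\mathbb Z_{2L}\times\mathbb Z$, $u+t$ even, and edges from $(u,t)$ to $(u\pm1,t+1)$. It is a rotated square lattice. For the Ising model on it at the critical coupling $\beta$, the \emph{row} $t=0$ has distribution $\psi^2$. The spin $\sigma_j$ sits at $(2j,0)$, and $\psi(\sigma)$ is proportional to the partition function of the lower half with boundary spins $\sigma$. Statements on the infinite cylinder are limits of statements on finite ones.

Let $\PP$ be the Edwards--Sokal measure~\cite{ES,Grimmett} on spins and a set $\omega$ of open edges. Given the spins, edges joining equal spins are open independently with probability $1-e^{-2\beta}$, and the others are closed. Given $\omega$, its clusters carry independent uniform signs. The law of $\omega$ satisfies the FKG inequality.

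We use the crossing estimates of Duminil-Copin, Hongler and Nolin~\cite{DHN} in the following form. Take a rectangular annulus whose diameter is at most $\Gamma$ times its width. Under any random-cluster boundary condition, it contains an open circuit with probability at least $c(\Gamma)$. With probability at least $c(\Gamma)$, no open path crosses it. Consequently there is an absolute $\alpha>0$ such that an open path joins radius $r_1$ to radius $r_2$ around a point with probability at most $C(r_1/r_2)^\alpha$. No annulus below wraps around the cylinder.

\subsection{Mixing under arbitrary pinning}

For disjoint vertex sets $U$ and $V$, define
\begin{equation}
\mathcal J(U,V)=\sup\left|\ln\frac{\PP(a,b,\zeta)\,\PP(a',b',\zeta)}{\PP(a,b',\zeta)\,\PP(a',b,\zeta)}\right| .
\end{equation}
The supremum is over spin configurations $a,a'$ on $U$, configurations $b,b'$ on $V$, and configurations $\zeta$ on any third disjoint set.

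\begin{lemma}[\emph{mixing}]\label{lem:mix}
If an annulus as above separates $U$ from $V$, then $\mathcal J(U,V)\le C(\Gamma)$. If $U$ lies within radius $r_1$ of a point and $V$ lies beyond radius $r_2\ge2r_1$, then $\mathcal J(U,V)\le C(r_1/r_2)^\alpha$.
\end{lemma}

\begin{proof}
Marginals of a ferromagnetic Ising measure are log-supermodular~\cite{KR}. So for $a',b'$ all minus, the logarithm is nonnegative and increasing in $a$ and $b$. Call its value at all-plus $a,b$ the number $4K$. The general logarithm is an alternating sum of four such terms, so its modulus is at most $8K$.

Contract $U$ and $V$ to single vertices and regard $\zeta$ as infinite fields. Then $K$ is the effective coupling between the two vertices. Add fields at these vertices that cancel their effective fields, so that their covariance is $\tanh K$. Ding, Song and Sun~\cite[Corollary 1.3]{DSS} proved that, in a ferromagnet with arbitrary fields in $[-\infty,\infty]$, the covariance of two spins is at most their correlation at zero field. That correlation is the probability of an open connection in the contracted graph. The crossing estimates bound it by $1-c(\Gamma)$, and in the second case also by $C(r_1/r_2)^\alpha$.
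\end{proof}

Taking $\zeta$ empty shows that conditioning on one side of the annulus changes probabilities on the other side by at most a factor $C(\Gamma)$. We call this \emph{ratio mixing}. It extends to events involving edges, since edges are independent given the spins.

\section{Proof of the entropy proposition}\label{app:pseudo}

\subsection{A cell that acts as a single spin}

A \emph{cell} is the region $[0,r)\times[-r,r]$ or a horizontal translate of it by a multiple of $r$. Let $\delta\le1/20$ be the inverse of an integer and put $w=\delta r$. The core of the cell is $Q=[3w,r-3w]\times[0,2w]$. Let $Q'$ and $Q''$ be $Q$ enlarged on all sides by $w$ and by $2w$.

Let $I$ be an interval of the row in the cell. A configuration on $I$ is \emph{$\epsilon$-equivalent} to a sign $s$ if it has an extension to the row of the cell with the following property. Replacing it on $I$ by the constant $s$ changes $f$ by an amount that varies by at most $\epsilon$ as the row outside the cell varies.

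For rectangles $R\subset R'$, let $O$ be the event that an open circuit in $R'\setminus R$ surrounds $R$. On $O$, let $\mathcal C$ be the cluster of the innermost such circuit and $s$ its sign.

\begin{lemma}[\emph{effective spins}]\label{lem:cell}
Given $\delta$ and $\epsilon>0$, there are $c>0$ and an integer $r_0$ such that the following holds for multiples $r\le L/4$ of $r_0$. There are rectangles $R\subset R'\subset Q$, where the bottom side $I$ of $R'$ lies on the row and contains $[4w,r-4w]$. Conditionally on any configuration outside the interior of $Q'$,
\begin{equation}
\PP(O,\,s=+)\ge c,\qquad \PP(\sigma_I\text{ is not $\epsilon$-equivalent to }s\mid O)\le\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of rectangles.} Take a large integer $m_1$, and take $r_0$ to be a large multiple of $2m_1/\delta$. Then $h=w/m_1$ is even. Let $\PP^\pm$ be the measures on $\Lambda=(w,r-w)\times(-r,r)$ with constant boundary spins. For $1\le m\le m_1$, put
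\[
R_m=[4w-mh,\,r-4w+mh]\times[-mh,mh].
\]
By ratio mixing, $|\ln[\PP^+(R_m=+)/\PP^-(R_m=+)]|\le C(\delta)$. Hence some consecutive pair $R=R_m$, $R'=R_{m+1}$ satisfies
\begin{equation}\label{eq:pigeon}
\PP^+(R'=+\mid R=+)\le e^\kappa\,\PP^-(R'=+\mid R=+),\qquad \kappa=C(\delta)/m_1 .
\end{equation}
Translate $\Lambda$, $R$ and $R'$ upward by $(m+1)h$. Now $R'\subset Q$, and its bottom side $I$ lies on the row.

\emph{A sufficient condition for equivalence.} Fix the boundary spins of $\Lambda$ with $t\ge0$ to be plus. Let $Z(\sigma;\xi)$ be the partition function of the part of $\Lambda$ with $t<0$, given the row $\sigma$ in $\Lambda$ and the lower boundary spins $\xi$. Let $\sigma^+$ be $\sigma$ with $I$ set to plus, and define
\begin{equation}
a(\sigma)=\frac{Z(\sigma;+)}{Z(\sigma;-)},\qquad d(\sigma)=\ln\frac{a(\sigma^+)}{a(\sigma)} .
\end{equation}
By log-supermodularity, $a$ is increasing, so $d\ge0$. For the same reason $Z(\sigma^+;\xi)/Z(\sigma;\xi)$ is increasing in $\xi$, so it varies by a factor of at most $e^{d(\sigma)}$.

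Extend $\sigma$ to the whole row, with plus at the two row sites on $\partial\Lambda$. For every such extension, $\psi(\sigma^+)/\psi(\sigma)$ is an average of the last ratio over $\xi$. Thus $d(\sigma)\le\epsilon/2$ implies that $\sigma_I$ is $\epsilon$-equivalent to plus.

\emph{The condition is likely.} Let $\PP^*$ be the measure on $\Lambda$ with $\xi$ all minus. It dominates $\PP^-$, so Eq.~\eqref{eq:pigeon} holds with $\PP^*$ in place of $\PP^-$. On the spins with $t\ge0$, the density of $\PP^+$ with respect to $\PP^*$ is proportional to $a$. The inequality therefore reads $\E^*[a\mid R'=+]\le e^\kappa\E^*[a\mid R=+]$. For every set $V$ with $R\subset V\subset R'$, monotonicity gives
\begin{equation}\label{eq:defect}
\E^+[e^d\mid V=+]=\frac{\E^*[a(\sigma^+)\mid V=+]}{\E^*[a\mid V=+]}\le\frac{\E^*[a\mid R'=+]}{\E^*[a\mid R=+]}\le e^\kappa .
\end{equation}

Condition on the innermost circuit and on $s=+$. This reveals only edges on or inside the circuit. The spins on and outside it, which include the row, then have the law $\PP^+(\,\cdot\mid V=+)$, where $V$ is the circuit with its interior. Equation~\eqref{eq:defect} and Markov's inequality give
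\[
\PP^+(O,\ s=+,\ \sigma_I\text{ not $\epsilon$-equivalent to }+)\le\frac{2(e^\kappa-1)}{\epsilon}\,\PP^+(O).
\]
The same holds with all signs reversed. These events depend only on $Q$. By ratio mixing, the conditional probability in the lemma is at most $C(\delta)(e^\kappa-1)/\epsilon$, which is at most $\epsilon$ for large $m_1$. With $m_1$ fixed, the bound on $\PP(O,s=+)$ follows from the crossing estimates, spin-flip symmetry and ratio mixing.
\end{proof}

\subsection{Effective spins interact to arbitrarily high order}

Let $\Pi(y_1,\dots,y_{2m})=\Pf(1/(y_b-y_a))_{a<b}$, with $\Pi(\emptyset)=1$. For increasing arguments, $\Pi\ge\prod_i(y_{2i}-y_{2i-1})^{-1}>0$. Indeed, log-supermodularity of $\psi$ gives the corresponding inequality for Eq.~\eqref{eq:pf}, and Eq.~\eqref{eq:g} lets us pass to the scaling limit.

For $s\in\{\pm1\}^n$, set $s_0=s_{n+1}=+$. Let $G_n(s)$ be $\ln\Pi$ evaluated at the walls $\{i:s_i\ne s_{i+1}\}$. For any function $G$ of $s$, write $\widehat G(S)=2^{-n}\sum_sG(s)\prod_{i\in S}s_i$.

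\begin{lemma}[\emph{unbounded degree}]\label{lem:degree}
For every $k\ge2$ there are $n$ and $S\subset\{1,\dots,n\}$ with $|S|\ge k$ and $\widehat G_n(S)\ne0$.
\end{lemma}

\begin{proof}
Take $k$ ordered disjoint intervals $(a_i,b_i)$. For $T\subset\{1,\dots,k\}$, let $\Pi_T$ be $\Pi$ at the endpoints of the intervals in $T$. Define the rational function $\mathcal R_k=\prod_T\Pi_T^{(-1)^{k-|T|}}$. At positive integer endpoints, $\ln\mathcal R_k$ is a $k$-fold difference of some $G_n$. If all $G_n$ had degree less than $k$, we would therefore have $\mathcal R_k\equiv1$.

We show that $\mathcal R_k\equiv1$ implies $\mathcal R_{k-1}\equiv1$ when $k\ge3$. Write $\mathcal R(a,b)$ for $\mathcal R_{k-1}$ at the interval $(a,b)$ and the intervals $3,\dots,k$. Let $a_2\to b_1$. Each $\Pi_T$ with $\{1,2\}\subset T$ has a simple pole, whose residue is the Pfaffian with these two intervals merged. The exponents of these factors sum to zero, so the limit gives
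\[
\mathcal R(a_1,b_2)=\mathcal R(a_1,b_1)\,\mathcal R(b_1,b_2)
\]
as an identity of rational functions. Exchanging $a$ and $b$ changes the sign of $2^{k-2}$ factors, so $\mathcal R(a,b)=\mathcal R(b,a)$. The two identities give $\mathcal R^2\equiv1$, and positivity gives $\mathcal R\equiv1$.

By induction $\mathcal R_2\equiv1$. But $\mathcal R_2(0,1,2,3)=1-\frac14+\frac13\ne1$.
\end{proof}

\subsection{The test function of a block}

Fix $k\ge4$ and take $n$ and $S$ from Lemma~\ref{lem:degree}. A \emph{block} consists of $N=n+2n'$ consecutive cells: $n$ central cells, labeled $1,\dots,n$, and $n'$ buffer cells on each side. Use Lemma~\ref{lem:cell} in every cell. Let $D_i$ be the event that no open path joins $Q_i'$ to the complement of $Q_i''$. Let $\mathcal E$ be the event that $O_i\cap D_i$ holds in all $N$ cells and $s_i=+$ in all buffer cells. Define
\begin{equation}
\varphi=-\operatorname{sgn}\big(\widehat G_n(S)\big)\,\one_{\mathcal E}\prod_{i\in S}s_i .
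\end{equation}
Let $\PP'$ and $\E'$ denote conditioning on an arbitrary configuration outside the block.

\begin{lemma}[\emph{test function}]\label{lem:block}
One can choose $n',\delta,\epsilon,r_0$ and constants $c,C$ and $c_1\in(0,1]$, depending only on $k$, such that for multiples $r\le cL$ of $r_0$,
\begin{equation}\label{eq:three}
\E'\varphi=0,\qquad \E'[\varphi f]\le-c_1,\qquad \sup_\vartheta\big|\E'[\varphi\,e^{i\vartheta\cdot x}]\big|\le Cr^{-\alpha k/8}.
\end{equation}
\end{lemma}

\begin{proof}
On $\mathcal E$, each $\mathcal C_i$ lies in $Q_i''$. Flipping a central $\mathcal C_i$ preserves both $\mathcal E$ and $\PP'$. This proves the first claim.

\emph{Correlation with $f$.} For a configuration in $\mathcal E$ and $s\in\{\pm1\}^n$, let $\sigma^s$ be the row obtained by resetting the central clusters to the signs $s$. Let $\Delta$ be the Fourier coefficient of $s\mapsto f(\sigma^s)$ at $S$. Then
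\begin{equation}\label{eq:phif}
\E'[\varphi f]=-\operatorname{sgn}\big(\widehat G_n(S)\big)\,\PP'(\mathcal E)\,\E'[\Delta\mid\mathcal E].
\end{equation}
The set $S$ contains two nonadjacent cells, so $|\Delta|\le C$ by Lemma~\ref{lem:mix}, with $C$ absolute. By Lemma~\ref{lem:cell} and flip invariance, the following has conditional probability at least $1-2N\epsilon$ given $\mathcal E$: for every $s$ and every cell $i$, the restriction of $\sigma^s$ to $I_i$ is $\epsilon$-equivalent to $s_i$. Assume this.

We transform the family $(\sigma^s)$ step by step into the family $(b^s)$, where $b^s$ equals $s_i$ in the central cell $i$ and plus elsewhere. At every stage the row in cell $i$ depends only on $s_i$, and the row outside the block does not depend on $s$. Each step alters a set $U$ that lies in one cell or outside the block. Choose $i\in S$ whose cell is at distance at least $r$ from $U$, which is possible because $|S|\ge4$. Pair the terms of $\Delta$ that differ only in $s_i$. This shows that the step changes $\Delta$ by at most $\mathcal J(U,\text{row of cell }i)$. The steps are these.
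\begin{enumerate}
\item Set the row outside the block to plus. This costs $C(n')^{-\alpha}$.
\item In each cell $l$, the row outside $I_l$ consists of two margins of length at most $4w$. Reset them to the extension in the definition of equivalence. This costs $C\delta^\alpha$ per margin.
\item Set each $I_l$ to $s_l$. By the same pairing and the definition of equivalence, this costs at most $\epsilon$ per cell.
\item Set the margins of each cell $l$ to $s_l$. This costs $C\delta^\alpha$ per margin.
\end{enumerate}
By Eqs.~\eqref{eq:pf} and \eqref{eq:g}, as $r\to\infty$ and $r/L\to0$,
\[
f(b^s)=f(+)+2G_n(s)-(\text{number of walls})\ln(\pi r/2)+o(1).
\]
The number of walls has degree two in $s$ and does not contribute at $S$. Hence
\begin{equation}
\big|\E'[\Delta\mid\mathcal E]-2\widehat G_n(S)\big|\le C\big[(n')^{-\alpha}+N\delta^\alpha+N\epsilon\big]+o(1),
\end{equation}
with $C$ absolute. Choose $n'$, then $\delta$ and $\epsilon$, and then $r_0$ and $c$, so that the right side is at most $|\widehat G_n(S)|$. The crossing estimates, ratio mixing and Lemma~\ref{lem:cell} bound $\PP'(\mathcal E)$ below independently of $r$ and $L$. Equation~\eqref{eq:phif} gives the second claim.

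\emph{Correlation with a Fourier mode.} Write $\vartheta_j=\pi n_j/2+\rho_j$, with $n_j$ an integer and $|\rho_j|\le\pi/4$. Up to a constant phase, $e^{i\vartheta\cdot x}$ equals
\begin{equation}
\chi=\prod_{j\in Y}\sigma_j\,\exp\Big(i\sum_j\rho_j\sigma_j\sigma_{j+1}\Big),\qquad Y=\{j:n_{j-1}+n_j\text{ odd}\}.
\end{equation}
Put $y_j=\rho_j^2+\one_{j\in Y}$. Let $\Xi$ be the sum of $y_j$ over the row sites of the central cells.

\emph{Case 1: $\Xi\ge r^{\alpha/4}$.} Suppose the row sites $j-1,j,j+1$ are isolated in $\omega$, and average $\chi$ over their spins. The matrix $\frac12(e^{i\rho\sigma\sigma'})_{\sigma,\sigma'}$ has operator norm $\cos\rho$ when $|\rho|\le\pi/4$. So the average has modulus at most $\min\{\cos\rho_{j-1},\cos\rho_j\}$. If $j\in Y$, averaging over $\sigma_j$ first also bounds it by $\sin(|\rho_{j-1}|+|\rho_j|)$, and the smallest of the three bounds is at most $\cos(\pi/8)$. In all cases the modulus is at most $e^{-cy_j}$.

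Restrict $j$ to a residue class modulo $4$ that carries at least $\Xi/4$. The averages over different triples factorize, and $\varphi$ does not depend on isolated spins. Given all spins, these triples are isolated independently, each with probability at least $e^{-24\beta}$. Thus
\[
|\E'[\varphi\chi]|\le\prod_j\big[1-e^{-24\beta}(1-e^{-cy_j})\big]\le e^{-c\,\Xi}\le Cr^{-\alpha k/8}.
\]

\emph{Case 2: $\Xi<r^{\alpha/4}$.} Let $\partial_i$ be the set of $j$ such that exactly one of the row sites $j,j+1$ lies in $\mathcal C_i$. Put $\Theta_i=\sum_{j\in\partial_i}\rho_jx_j$. Flipping $\mathcal C_i$ multiplies $\chi$ by $(-1)^{|Y\cap\mathcal C_i|}e^{-2i\Theta_i}$, and flips in other cells do not affect this factor. Averaging over the flips in $S$ gives
\[
|\E'[\varphi\chi]|\le\E'\prod_{i\in S}X_i\le C\prod_{i\in S}\E X_i,\qquad
X_i=\one_{O_i\cap D_i}\big(\one_{Y\cap\mathcal C_i\ne\emptyset}+|\Theta_i|\big).
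\]
The second inequality is ratio mixing, since $X_i$ depends only on the configuration within distance $2$ of $Q_i''$.

The cluster $\mathcal C_i$ has diameter at least $r/2$, so it contains a given site with probability at most $Cr^{-\alpha}$. The first term of $X_i$ therefore has mean at most $C\,\Xi r^{-\alpha}$.

For the second term, note that $\E[x_jx_l\mid\omega]\in\{0,1\}$. Writing $\leftrightarrow$ for connection in $\omega$, the FKG inequality gives
\[
\PP\big(j\not\leftrightarrow j+1,\ \E[x_jx_l\mid\omega]=1\big)=\E[x_jx_l]-\PP(j\leftrightarrow j+1,\ l\leftrightarrow l+1)\le\Cov(x_j,x_l).
\]
Expand $\Theta_i^2$ and condition on $\omega$. With Eq.~\eqref{eq:cov}, and with $j,l$ ranging over cell $i$,
\[
\E[\one_{O_i\cap D_i}\Theta_i^2]\le C\sum_{j,l}|\rho_j\rho_l|\min\{r^{-\alpha},|j-l|^{-2}\}\le C\,\Xi\,r^{-\alpha/2}.
\]
Therefore $\E X_i\le C(\Xi r^{-\alpha}+\Xi^{1/2}r^{-\alpha/4})\le Cr^{-\alpha/8}$. Since $|S|\ge k$, the third claim follows.
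\end{proof}

\subsection{Construction of $\nu$}

\begin{proof}[Proof of Proposition~\ref{prop:pseudo}]
Take $k\ge\max\{4,8A/\alpha\}$. Place $M=\lfloor2L/(Nr)\rfloor$ disjoint blocks along the row, with test functions $\varphi_1,\dots,\varphi_M$. Put $\lambda=c_1/2$ and
\[
\tilde\nu=\prod_{v=1}^M(1+\lambda\varphi_v)\,\PP .
\]
By the first claim in Eq.~\eqref{eq:three}, every partial product has mean one, so $\tilde\nu$ is a probability measure. Let $\nu$ be the law of $x$ under it. For any function $h$ of the row,
\[
\E_{\tilde\nu}h-\E h=\lambda\sum_v\E\Big[\varphi_vh\prod_{v'<v}(1+\lambda\varphi_{v'})\Big].
\]
Condition the $v$th term on the exterior of block $v$ and apply Lemma~\ref{lem:block}. For $h=e^{i\vartheta\cdot x}$, the sum has modulus at most $CMr^{-\alpha k/8}\le Lr^{-A}$, once $r_0$ is large. For $h=f$, it is at most $-\lambda c_1M$.

By data processing, $D(\nu\Vert p)\le D(\tilde\nu\Vert\PP)\le\lambda\sum_v\E_{\tilde\nu}\varphi_v\le\lambda^2M$. Hence
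\[
H(\nu)-H(p)=-(\E_{\tilde\nu}f-\E f)-D(\nu\Vert p)\ge(\lambda c_1-\lambda^2)M=c_1^2M/4 .\qedhere
\]
\end{proof}

\section{Proof of the bound in the longitudinal basis}\label{app:z}

\subsection{Dipoles on a free boundary}

Let $\langle\cdot\rangle$ be the average over $\eta\in\{\pm1\}^L$ with weight proportional to $\psi(\eta)$. Its moments are ratios of transverse amplitudes, so they are the Pfaffians of Eq.~\eqref{eq:pf}. Since $\psi\propto T\psi$,
\begin{equation}\label{eq:free}
\psi(\sigma)\propto\Big\langle\prod_je^{\beta\eta_j(\sigma_j+\sigma_{j+1})}\Big\rangle .
\end{equation}
Start from $\sigma_j=(-1)^j$, $1\le j\le L$, and put $\tau=\tanh2\beta$. For even $L$ the product equals $1$. For odd $L$ it is proportional to $1-\tau\eta_L$.

A \emph{slot} at an even position $b$ has two moves. Move $\mathsf A$ flips $\sigma_{b+1}$ and $\sigma_{b+2}$, and move $\mathsf B$ flips $\sigma_{b+4}$ and $\sigma_{b+5}$. Up to constants, they multiply the product in Eq.~\eqref{eq:free} by
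\[
(1+\tau\eta_b)(1-\tau\eta_{b+2})\qquad\text{and}\qquad(1-\tau\eta_{b+3})(1+\tau\eta_{b+5}),
\]
respectively. A slot is in one of the states $\emptyset,\mathsf A,\mathsf B,\mathsf{AB}$. Divide its factor by the mean of that factor, which is at least $(1-\tau)^4$, and write the result as $1+X_b$.

To compute moments, replace each increasing monomial in $\eta$ by the same monomial in Gaussian Grassmann variables with $\langle\xi_j\xi_l\rangle=g(l-j)$ for $j<l$. Normal-order each slot. Then $X_b$ is a combination, with bounded coefficients, of nonconstant normal-ordered monomials in four \emph{legs}. These are $\xi_b$ and the three differences $\xi_{b+i}-\xi_b$ with $i=2,3,5$. By Wick's theorem, a product over slots is evaluated by summing over pairings of legs from different slots.

The only monomial without a difference is $\xi_b$ itself, which we call \emph{bare}. Its coefficient $Q_b$ is zero in the states $\emptyset,\mathsf A,\mathsf B$. In the state $\mathsf{AB}$, contracting the cubic terms gives
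\begin{equation}
Q_b=\frac{2\tau^3\,[g(1)-2g(3)+g(5)]}{\big\langle(1+\tau\eta_b)(1-\tau\eta_{b+2})(1-\tau\eta_{b+3})(1+\tau\eta_{b+5})\big\rangle}.
\end{equation}
The identity $\tan\frac{\pi-\kappa}4\cos\frac\kappa2=1-\sin\frac\kappa2$ gives $g(m)+g(m+1)\to4/[\pi(2m+1)]$ as $L\to\infty$. The square bracket thus tends to $\frac4\pi(\frac13-\frac15-\frac17+\frac19)>0$. So $Q_b$ tends to a positive constant $Q_\infty$.

\subsection{Interaction of distant slots}

Fix an even $k$ and numbers $0<y_1<\dots<y_k<1/2$. For $T\subset\{1,\dots,k\}$, let $\mathcal P_T$ be the Pfaffian of $1/\sin\pi(y_j-y_i)$ over $i<j$ in $T$. It is zero when $|T|$ is odd. The associated cumulant is
\[
u_k(y)=\sum_{\mathcal T}(-1)^{|\mathcal T|-1}(|\mathcal T|-1)!\prod_{T\in\mathcal T}\mathcal P_T ,
\]
where $\mathcal T$ runs over the partitions of $\{1,\dots,k\}$.

For infinitely many $k$, the function $u_k$ is not identically zero. To see this, expand it into products indexed by pairings. These products are linearly independent, as their iterated residues show. In the pairing $\{i,i+k/2\}$ all chords cross, so any $j$ of them carry the Pfaffian sign $(-1)^{j(j-1)/2}$. The exponential generating function of these signs is $\cos z+\sin z$. The coefficient of this pairing is therefore the derivative of order $k/2$ of $\ln(\cos z+\sin z)$ at zero. That function is not a polynomial. From now on $k$ and $y$ are fixed with $u_k(y)\ne0$, and constants may depend on them.

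Put $n=\lfloor L^{0.52}\rfloor$ and $\ell=2\lfloor L^{0.47}\rfloor$. Near each position $y_iL$, place a \emph{group} of $n$ slots with spacing $\ell$. A group has length $o(L)$.

\begin{lemma}[\emph{mixed difference}]\label{lem:diff}
Mark one slot $b_i$ in each group, and put every other slot in any of the states $\emptyset,\mathsf A,\mathsf B$. Let $\nabla_i$ take the combination $\mathsf{AB}-\mathsf A-\mathsf B+\emptyset$ at $b_i$. Uniformly in these choices,
\[
\nabla_1\cdots\nabla_k\ln\psi=L^{-k/2}\big[Q_\infty^ku_k(y)+o(1)\big].
\]
\end{lemma}

\begin{proof}
Fix any states of the marked slots. Let $\mathcal B$ be the product of $1+X_b$ over the unmarked slots, times $1-\tau\eta_L$ if $L$ is odd. In that case we count $\xi_L$ as one more bare leg. We claim that
\begin{equation}\label{eq:moment}
\Big\langle\mathcal B\prod_{i\in T}X_{b_i}\Big\rangle=L^{-|T|/2}\Big[\mathcal P_T\prod_{i\in T}Q_{b_i}+o(1)\Big].
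\end{equation}
The main term comes from choosing $1$ in $\mathcal B$ and the bare monomial at every $i\in T$. We bound all other terms.

By Eq.~\eqref{eq:g}, a contraction at distance $d$ is $\mathcal O(d^{-1-e})$ when $e\in\{0,1,2\}$ of its two legs are differences. Let $d_b$ be the distance from $b$ to the nearest marked slot other than $b$. Give each bare leg the weight $L^{-1/2}$. Give each other leg $\xi_b$ the weight $\omega_0$, and each difference leg at $b$ the weight $\omega_1(b)$, where
\[
\omega_0=L^{1/2}/\ell\ge1,\qquad \omega_1(b)=\ell^{-3/2}+L^{1/2}d_b^{-2}\le1 .
\]
A contraction involving a bare leg is at most $C$ times the product of the two weights. Any other contraction is at most that product times $C(d^{-1}+\ell^{3/2}d^{-2}+\ell^3d^{-3})$. The sum of this last factor over all possible partners of a leg is bounded.

Consider a term with $m$ non-bare monomials. Pair its bare legs first, in at most $(4m+k+1)^{k+1}$ ways. Then repeatedly sum over the partner of the first unpaired leg. The total is at most $C^{m+1}$ times the product of all leg weights.

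A non-bare monomial at $b$ contains a difference, so its weight is at most $\omega_0\omega_1(b)$. At a marked slot this is $\mathcal O(L^{-0.675})=o(L^{-1/2})$. For the unmarked slots,
\[
\sum_b\omega_0\omega_1(b)\le C\omega_0\big(n\ell^{-3/2}+L^{1/2}\ell^{-2}\big)=\mathcal O(L^{-0.155}).
\]
The choices other than $1$ in $\mathcal B$ thus have total weight at most $(1+CL^{-1/2})\prod_b[1+C\omega_0\omega_1(b)]-1=o(1)$. This proves Eq.~\eqref{eq:moment}, including $\langle\mathcal B\rangle=1+o(1)$.

Let $m_T$ be the left side of Eq.~\eqref{eq:moment} divided by $\langle\mathcal B\rangle$. Take the $k$-fold difference of $\ln\psi$ between the chosen marked states and $\emptyset$. The normalizing constants of the slots cancel, and the difference equals
\[
\sum_T(-1)^{k-|T|}\ln\Big(1+\sum_{\emptyset\ne U\subset T}m_U\Big).
\]
Expand the logarithm. Only products whose sets $U$ cover $\{1,\dots,k\}$ survive, and covers that are not partitions contribute $o(L^{-k/2})$. The result is $L^{-k/2}[u_k(y)\prod_iQ_{b_i}+o(1)]$. Finally, $\nabla_i=(\mathsf{AB}-\emptyset)-(\mathsf A-\emptyset)-(\mathsf B-\emptyset)$, and only $\mathsf{AB}$ has $Q_{b_i}\ne0$.
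\end{proof}

\subsection{The separating functional}

\begin{proof}[Proof of Theorem~\ref{thm:z}]
Define a linear functional $\mathcal L$ on functions of $\sigma$. For each of the $n^k$ choices of marked slots, apply $\nabla_1\cdots\nabla_k$ and average the unmarked slots independently and uniformly over $\{\emptyset,\mathsf A,\mathsf B\}$. Then sum over the choices. The total variation of $\mathcal L$ is at most $(4n)^k$. By Lemma~\ref{lem:diff}, for large $L$,
\[
|\mathcal L(f)|\ge c\,n^kL^{-k/2}\ge cL^{k/50}.
\]

At slot $b$, the moves $\mathsf A$ and $\mathsf B$ multiply $e^{i\vartheta\cdot\sigma}$ by phases $z_b$ and $z_b'$. Put $v_b=|z_b-1|^2+|z_b'-1|^2\le8$. Then $|z_b-1||z_b'-1|\le v_b$ and $|1+z_b+z_b'|^2\le9-v_b$. The value $\mathcal L(e^{i\vartheta\cdot\sigma})$ factorizes over the groups. Each factor has modulus at most
\[
\sum_bv_b\exp\Big(-\frac1{18}\sum_{b'\ne b}v_{b'}\Big)\le C .
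\]
Thus $|\mathcal L(F)|\le C^k\Wn F$ for every $F$.

Suppose an RBM of size $\Omega$ has Born distribution $\psi^2$, and take $F$ from Lemma~\ref{lem:norm}. Since $\psi^2\ge e^{-5L}$ and $\Omega\ge L$, we have $|F-f|\le e^{-L}$. Therefore
\[
cL^{k/50}\le C\Omega^3+(4n)^ke^{-L},
\]
which gives $\Omega\ge cL^{k/150}$ for large $L$. As $k$ can be arbitrarily large, the first statement follows. The second follows from Sec.~\ref{sec:families}.
\end{proof}

\end{document}
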